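# A Short Proof of the Inference Theorem for Regular LISP Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Biermann showed that the regular LISP programs can be inferred from examples by an enumeration guided by computation traces, and that this enumeration uses its input optimally. A short, self-contained proof is given under the original conventions: example inputs have distinct non-NIL atoms, the inferred program must agree with the target wherever the target is defined, and optimality is measured against stable algorithms. One invariant yields the trace theorem, a pumping argument decides regularity, and optimality takes one application of stability. Convergence is also proved for searches that minimize only the number of transitions.

## I. INTRODUCTION

Suppose a user asks for a LISP program that turns $((a\cdot b)\cdot c)$ into $(b\cdot a)$. Because the input atoms are distinct, the example suggests a computation: pass to the CAR of the input, then CONS the two halves of the result in reverse order. A synthesizer can save much effort by considering only programs that perform this computation. One must then show that the restriction loses no target.

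Biermann [1] did this for the class he named the *regular* LISP programs. His result has three parts:

1) the class can be searched effectively, and the search can be guided by traces read off the examples;
2) the search fits the examples, keeps its answer until that answer is refuted, and reaches a correct program after finitely many suitable examples;
3) no sound, complete, and stable algorithm obtains the same answers from fewer examples.

These are Theorems 1, 2, 4, 5, and 6 of [1]. All are proved below, without assuming any outside result, and the conclusion is collected in Theorem 5.

Most of the labor in [1] goes into 1), and most of the saving is made there. We attach to each call the set of sides of its argument, CAR or CDR, that the code uses. Regularity becomes a restriction on the size of this set. The trace theorem then follows because the set can also be read from the output. To decide regularity we bound the size of a counterexample, so the calculus of predicate sets in the Appendix of [1] is not needed. For 3), we show that a stable competitor must coincide with the algorithm it is trying to beat.

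The derivation of computations from LISP examples follows Summers [2]; Kitzelmann [3] surveys the later field. Inference by enumeration and its optimality are due to Gold [4], and our Theorem 3 is his argument. That optimality rests on consistency and on keeping unrefuted answers is also known; see Jantke and Beick [5] and the survey [6]. Pumping is the standard device of automata theory [7]. The only earlier proof of 1) known to us is that of [1], and it is the basis of our comparisons.

## II. S-EXPRESSIONS, PROGRAMS, AND CALLS

Fix a countably infinite set of atoms, including NIL. An *S-expression* is an atom or a pair $(X_1\cdot X_2)$ of S-expressions. Write $A$ for CAR and $D$ for CDR. A *position* of $X$ is a word $u\in\{A,D\}^*$ describing a path from the root, and $X/u$ is the subexpression found there. The *height* of $X$ is the length of its longest position.

The predicate $\mathrm{ATOM}_u$, of *length* $|u|$, tests whether $X/u$ is an atom. It is undefined if $u$ is not a position of $X$. For the empty word we write simply ATOM. A *chain* is a list
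$$\mathrm{ATOM}_{u_1},\ \dots,\ \mathrm{ATOM}_{u_{n-1}},\ \mathrm T\qquad(n\ge1),$$
where each $u_i$ is a proper prefix of the next and T is always true.

A *semiregular program* $P$ has components $F_1,\dots,F_m$. Each component is a list of *transitions* $p\to f$ whose predicates $p$ form a chain. A *call* is a pair $c=(F,X)$ consisting of a component and an argument. It tests the predicates of $F$ in order and *selects* the first transition whose predicate is true. If it meets an undefined predicate first, it selects nothing. The five permitted actions $f$ are as follows.

| Code | Action | Successors of $(F,X)$ | Value |
|---|---|---|---|
| $N$ | NIL | none | NIL |
| $I$ | $X$ | none | $X$ |
| $A$ | $(G\,(\mathrm{CAR}\ X))$ | $(G,X/A)$ | that of the successor |
| $D$ | $(G\,(\mathrm{CDR}\ X))$ | $(G,X/D)$ | that of the successor |
| $O$ | $(\mathrm{CONS}\,(G\,X)(H\,X))$ | $(G,X)$, $(H,X)$ | the pair of their values |

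We speak of $N$-calls, $I$-calls, and so on. The $A$-calls and $D$-calls are *moves*. A call is *stuck*, and has no successor and no value, if it selects nothing or is a move on an atom.

The output $P(X)$ is the value of $(F_1,X)$, if the recursion in the table assigns one. A call is *possible* if it can be reached through successors from $(F_1,X)$ for some $X$. As in the Appendix of [1], both successors of an $O$-call count as reached, even if one of them fails.

For example, $K$ copies its argument in the program
$$
\begin{aligned}
K:&\quad \mathrm{ATOM}\to X,\qquad \mathrm T\to(\mathrm{CONS}\,(L\,X)(R\,X))\\
L:&\quad \mathrm T\to (K\,(\mathrm{CAR}\ X))\\
R:&\quad \mathrm T\to (K\,(\mathrm{CDR}\ X)).
\end{aligned}\tag{1}
$$

## III. THE TRACE OF AN EXAMPLE

An *example* is a pair $(X,Y)$ in which the atoms of $X$ are distinct and non-NIL, and every non-NIL atom of $Y$ occurs in $X$. A program $P$ *fits* the example if $P(X)=Y$, and we then call it an example *of* $P$. Programs test only shapes, so they commute with every substitution of atoms for atoms that fixes NIL. Hence the examples of $P$ determine its behavior on all inputs.

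Let $s(X,Y)\subseteq\{A,D\}$ be the set of *sides of $X$ used by $Y$*. If $X$ is a pair, a side $B$ belongs to $s(X,Y)$ when some atom of $X/B$ occurs in $Y$. If $X$ is an atom, $s(X,Y)$ is $\{A,D\}$ when $X$ occurs in $Y$ and is empty otherwise. In both cases, $s(X,Y)$ is empty exactly when every atom of $Y$ is NIL.

In this notation, the trace $t(X,Y)$ of [1] is given by the first applicable line of
$$
t(X,Y)=\begin{cases}
(B\ \,t(X/B,Y)), & \text{if } s(X,Y)=\{B\}\\
(O\ \,t(X,Y/A)\ \,t(X,Y/D)), & \text{if } Y \text{ is a pair}\\
(N), & \text{if } Y=\mathrm{NIL}\\
(I), & \text{otherwise.}
\end{cases}\tag{2}
$$
The last line is reached only when $X$ and $Y$ are the same atom. Thus performing the operations of $t(X,Y)$ on $X$ produces $Y$. The example in Section I has trace $(A\,(O\,(D\,(I))\,(A\,(I))))$.

A call $c$ that has a value also has a trace $t'(c)$, consisting of its code followed by the traces of its successors. When the atoms of its argument are distinct and non-NIL, its *expanded trace* $t^*(c)$ is defined in the same way, except that an $I$-call with argument $Z$ is recorded as $t(Z,Z)$. For $c=(F_1,X)$ we write $t'(P,X)$ and $t^*(P,X)$. Performing either trace on $X$ produces $P(X)$.

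## IV. REGULAR PROGRAMS

The *CONS tree* of a call $c$ is obtained by starting at $c$ and repeatedly attaching the two successors of each $O$-call. All its nodes have the same argument. If $c$ is not an $O$-call, the tree has one node. The tree is *executable* if every node selects a transition.

For an executable tree, let $e(c)$ be the set of *sides used by the code*. This is the union, over the leaves, of the sets
$$N\mapsto\varnothing,\qquad A\mapsto\{A\},\qquad D\mapsto\{D\},\qquad I\mapsto\{A,D\}.$$
A call $c$ is *faulty* in either of two cases:

- (F1) $c$ is an $O$-call with an executable tree, and the tree is infinite or $|e(c)|=1$;
- (F2) $c$ is a move whose successor $c'$ has an executable tree with $e(c')=\varnothing$.

A semiregular program is *regular* if no possible call is faulty.

This is the definition of [1]. There a finite tree is called direct if it has both a CAR and a CDR leaf, or has an identity leaf, or has only NIL leaves. The first two alternatives together say that $e(c)=\{A,D\}$, and the third says that $e(c)=\varnothing$. So (F1) describes a nondirect CONS tree, while (F2) describes a CAR-NIL or CDR-NIL instance.

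**Theorem 1:** Given a semiregular program $P$, one can a) decide for any $X$ whether $P(X)$ is defined, and compute it if so, and b) decide whether $P$ is regular.

**Proof:** a) Each call reachable from $(F_1,X)$ has a subexpression of $X$ as its argument, so these calls form a finite, computable graph. The value is defined exactly when this graph has no stuck call and no cycle, and it is then computed from the table.

b) Choose $k\ge2$ so that all predicates have length at most $k-2$. The *type* of a call $(F,X)$ consists of $F$ and the set of positions of $X$ of length at most $k$. Let $\nu$ be the finite number of types. The outcome of $\mathrm{ATOM}_u$ depends only on whether $u$ and $uA$ are positions. So the type determines what every component selects on $X$ and, if $X$ is a pair, on $X/A$ and $X/D$. It therefore determines whether the call is faulty.

Suppose $P$ is not regular. Among all inputs, take a shortest path $c_0,\dots,c_r$ from an initial call to a faulty call. If $c_i$ and $c_j$ have the same type, with $i<j$, alter the input by putting the argument of $c_j$ in place of the argument of $c_i$. The arguments of $c_0,\dots,c_i$ all contain the altered position, so their types do not change. The same transitions now reach $c_j$ in $i$ steps, which gives a shorter path. Hence the types are distinct, and $r<\nu$.

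Replacing every subexpression at depth $\nu+k$ by an atom changes no type on the path. It is therefore enough to look for a faulty call in the graphs of a), for the finitely many input shapes of height at most $\nu+k$. Conditions (F1) and (F2) can be read off these finite graphs. ∎

A cycle of calls contains only $O$-calls, because moves shrink the argument. If no reachable call is stuck, a cycle therefore gives an instance of (F1). So a regular program either returns a value or reaches an undefined operation, which is [1, Theorem 4].

**Theorem 2:** A regular program $P$ fits an example $(X,Y)$ if and only if $t^*(P,X)$ is defined and equals $t(X,Y)$.

**Proof:** Equal traces produce equal outputs, which gives the "if" part. For the converse, let $c=(F,X)$ be any possible call that has a value $Y$, where the atoms of $X$ are distinct and non-NIL. We show by induction on its evaluation that
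$$e(c)=s(X,Y)\qquad\text{and}\qquad t^*(c)=t(X,Y).$$

For an $N$-call, both sets are empty and both traces are $(N)$. For an $I$-call, both sets are $\{A,D\}$ and both traces are $t(X,X)$.

Let $c$ be a move to side $B$, with successor $c'$. Then $s(X/B,Y)=e(c')$, which is nonempty because (F2) is excluded. So $Y$ has non-NIL atoms, and they all come from $X/B$. Hence $s(X,Y)=\{B\}=e(c)$, and the first line of (2) applies.

Let $c$ be an $O$-call. Each of $e(c)$ and $s(X,Y)$ is the union of the corresponding sets for the two successors, so they are equal. This set is not a singleton, because (F1) is excluded. Since $Y$ is a pair, the second line of (2) applies.

In the last two cases the traces begin with the same code, and their remaining parts agree by induction. ∎

Theorem 2 applies to $P$ as it stands, and Section V needs nothing more. The unexpanded form, [1, Theorem 2], follows by Biermann's device of replacing identities with a copying routine.

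**Corollary:** Every regular program $P$ has an equivalent regular program $P_0$ such that $t'(P_0,X)=t(X,Y)$ for every example $(X,Y)$ of $P$.

**Proof:** Add the components (1) to $P$. If an identity transition is the only transition of its component, give that component the transitions of $K$. Any other identity transition whose predicate is not ATOM can be selected only on a pair, since on an atom the first predicate of its chain is either ATOM or undefined. Change its action to $(\mathrm{CONS}\,(L\,X)(R\,X))$.

The resulting program $P_0$ computes the same partial function as $P$. In its CONS trees, each $I$ leaf on a pair has become a node with one $A$ leaf and one $D$ leaf. This preserves executability, finiteness, and $e$. The new components never call the old ones, and each new $O$-call and each call of $K$ has $e=\{A,D\}$. Thus no fault arises, and $P_0$ is regular. It applies the identity only to atoms, so its two kinds of trace coincide and Theorem 2 applies. ∎

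## V. SYNTHESIS BY ENUMERATION

A class $C$ of programs is *admissible* if it has an effective enumeration $P_1,P_2,\dots$ for which one can decide whether $P_i$ fits a given example. A *sample* is a finite set of examples of some member of $C$. A program $Q$ *covers* $P$ if it fits every example of $P$. For semiregular programs this means, by Section III, that $Q(X)=P(X)$ wherever $P(X)$ is defined.

An algorithm $M$ from samples to programs is

- *sound* if $M(S)$ always fits $S$;
- *complete* if each $P\in C$ has a sample $S_P$ such that $M(S)$ covers $P$ for every sample $S\supseteq S_P$ of $P$;
- *stable* if $M(S)=M(S')$ whenever $S'\subseteq S$ and $M(S')$ fits $S$.

**Algorithm A1:** Given $S$, return the first $P_i$ that fits $S$.

The next two theorems use nothing about LISP, and they hold with arbitrary input-output pairs as examples.

**Theorem 3:** Over any admissible class, A1 is sound, complete, and stable.

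**Proof:** Some program fits $S$, so A1 halts and is sound. If the first program fitting $S'\subseteq S$ also fits $S$, it is the first program fitting $S$. This is stability.

Given $P\in C$, let $P_j$ be the first program that covers $P$. For each $i<j$, put into $S_P$ an example of $P$ that $P_i$ does not fit. Then A1 returns $P_j$ on every sample of $P$ that contains $S_P$. ∎

Following [1], call $M'$ *more input efficient* than $M$ if every sample $S$ has a subset $S'$ with $M'(S')=M(S)$, and $M(S')\neq M(S)$ for at least one such pair $S,S'$.

**Theorem 4:** No stable algorithm $M'$ is more input efficient than a sound algorithm $M$.

**Proof:** Suppose every sample $S$ has a subset $S'$ with $M'(S')=M(S)$. This program fits $S$, so stability gives $M'(S)=M'(S')=M(S)$. Thus $M'=M$ on all samples. In particular, $M(S')=M'(S')=M(S)$ for every such pair. ∎

The main result can now be assembled.

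**Theorem 5:** The regular LISP programs form an admissible class. For every effective enumeration of them, the following hold.

1) A1 returns the first program whose expanded trace on $X$ is $t(X,Y)$ for all $(X,Y)\in S$.
2) A1 is sound, complete, and stable. If all examples of a regular program $P$ are supplied in any order, its answers settle after finitely many steps on one regular program that covers $P$.
3) No stable algorithm is more input efficient than A1.

**Proof:** List the semiregular programs and retain the regular ones, using Theorem 1b). By Theorem 1a), this class is admissible. Statements 1), 2), and 3) follow from Theorems 2, 3, and 4, respectively. ∎

Statement 1) justifies pruning. As soon as the expanded trace of a partly written program departs from the trace of an example, all completions of that program may be skipped, and the answer is unchanged.

## VI. SEARCH BY NUMBER OF TRANSITIONS

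The proof of the main result is finished. This section adds a point about the implemented search A2 of [1], which tries programs in order of their number of transitions and builds predicates as needed. Predicates may be arbitrarily long, so infinitely many programs can precede the target. Theorem 3 does not apply directly to such an order. Neither does the convergence theorem for Occam learners [8, Theorem 2], which assumes finitely many predecessors.

Call $M$ *transition minimal* if, on each sample $S$ of a regular program, it returns a semiregular program $Q$ such that

- $t'(Q,X)=t(X,Y)$ for all $(X,Y)\in S$, and
- no regular program with these traces has fewer transitions than $Q$.

This is the specification that A2 is designed to meet. It leaves the choice of predicates free.

**Theorem 6:** Every transition minimal algorithm is sound and complete over the regular programs, and no stable algorithm is more input efficient than it.

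**Proof:** Soundness is immediate, and Theorem 4 gives the last assertion. Suppose completeness fails for $P$. Then there are samples $S_1,S_2,\dots$ of $P$ such that each example of $P$ lies in all but finitely many $S_i$, yet no $Q_i=M(S_i)$ covers $P$.

By the Corollary, no $Q_i$ has more transitions than $P_0$. Pass to a subsequence in which the $Q_i$ differ only in their predicates, and the predicate in each place either is constant or has length tending to infinity.

Take any example $(X,Y)$ of $P$. For large $i$, the program $Q_i$ fits it, and all the nonconstant predicates are longer than the height of $X$. These predicates are undefined on every subexpression of $X$, so the successful computation of $Q_i$ tests none of them. Every program in the subsequence therefore performs the same computation and fits $(X,Y)$. Since the example was arbitrary, they all cover $P$, a contradiction. ∎

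A transition minimal algorithm is not itself stable. On the single example $(a,a)$ it returns the one-transition identity program. That program fits $((a\cdot b),(a\cdot b))$, but its unexpanded trace is the wrong one, so adding this example changes the answer. This is why Theorem 5 uses expanded traces.

## VII. DISCUSSION

The argument differs from that of [1] in three main places.

- Regularity is decided by shortening a path to a faulty call. The original first computes the possible arguments of every component by an iteration on sets of predicates.
- The trace theorem rests on the equation $e(c)=s(X,Y)$. This absorbs the three cases of directness and removes the intermediate composition $c(X,Y)$. With expanded traces, the main result needs no transformation of programs.
- Optimality is proved directly. The proof does not refer to the enumeration, and it drops the hypotheses that the competitor be sound and complete.

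Theorem 4 also shows the limits of this notion of optimality, since every sound algorithm enjoys it. It gives no numerical bound on the number of examples. We have made no claim about running time, and Theorem 6 concerns the specification of A2, not the details of its backtracking code.
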